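# A Two-Thirds Law for the Dictionary Size of Kernel Adaptive Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy a kernel adaptive filter must give up when its dictionary holds at most $R$ inputs. Accuracy is measured by the regret: the cumulative squared error on $N$ arbitrary samples, in excess of that of the best function in the unit ball of the reproducing kernel Hilbert space. For bounded kernels, the minimax regret is $\sqrt N+NR^{-2/3}$ up to a logarithmic factor. If the kernel eigenvalues decay like $j^{-s}$, it is $\Gamma+NR^{-2s/3}$, where $\Gamma=N^{1/(s+1)}$ is the effective dimension. Matching an unrestricted filter therefore takes about $\Gamma^{3/2}$ dictionary elements. The corresponding size is $\Gamma$ under the signal-plus-noise model, and $\Gamma^2$ if the data can react to the dictionary. The optimal filter follows the restricted gradient and adds a sparse unbiased estimate of the component that the restriction discards.

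## 1. Introduction

A kernel adaptive filter [2] estimates a nonlinear system in a reproducing kernel Hilbert space (RKHS) while keeping only a small dictionary of past inputs. This holds for the parameter-space approach [4] and for the RKHS approach [5] alike. Takizawa, Yukawa and Richard [1] studied the Natural KLMS algorithm, which restricts the stochastic gradient to the subspace spanned by the dictionary. They described how its mean squared error (MSE) evolves above the minimum MSE $J_{\min}$ of that subspace. Their analysis assumes that the best filter in the subspace is close to the best filter of infinite order. This leaves open what the restriction itself costs, and how large a dictionary makes that cost negligible.

When the outputs are an RKHS function plus zero-mean noise, a dictionary of about the effective dimension suffices [6, 7]. Less is known for arbitrary outputs. Suppose that the kernel eigenvalues decay like $j^{-s}$. Filters that store every input then have the optimal regret $\Gamma=N^{1/(s+1)}$ [8, 9]. Jézéquel, Gaillard and Rudi [9] reach this regret, up to logarithms, with $\Gamma^{2s/(s-1)}$ dictionary elements. They need only $\Gamma^2$ if the inputs are known in advance, and they ask whether the gap is real. Other subspace methods appear in [11–13]. Without eigenvalue decay, budgeted gradient methods lose a term of order $NR^{-1/2}$ [10]. Lower bounds have been derived from mutually orthogonal groups of inputs [14, 15]. To our knowledge, no published dictionary method attains regret $O(\sqrt N)$ for every bounded kernel with $o(N)$ stored inputs.

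We determine the minimax regret for every dictionary size $R$ in three data models (Theorem 3).

| Data | Minimax regret | Size needed for regret $O(\Gamma)$ |
|---|---|---|
| RKHS function plus noise | $\Gamma+NR^{-s}$ | $\Gamma$ |
| Arbitrary sequence | $\Gamma+NR^{-2s/3}$ | $\Gamma^{3/2}$ |
| Reacting to the dictionary | $\Gamma+NR^{-s/2}$ | $\Gamma^2$ |

The middle row is the main result. It is sharp up to a logarithmic factor, and the other two rows are sharp up to constants. The case $s=1$ covers all bounded kernels and gives the size $N^{3/4}$. The lower bounds allow unlimited computation and arbitrary nonlinear use of the kernel values, so they apply to both approaches mentioned above. We also show that the exponent $2s/3$ governs $J_{\min}$ itself, with no logarithmic gap.

## 2. Preliminaries

Let $\kappa$ be a kernel on a set $\mathcal U$ with $\kappa(u,u)\le1$, and let $\mathcal H$ be its RKHS. The data are $(u_n,d_n)\in\mathcal U\times[-1,1]$ for $n=1,\dots,N$. We write $x_n:=\kappa(\cdot,u_n)$, so that $f(u_n)=\langle f,x_n\rangle$.

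A *filter with budget $R$* operates as follows. Before $u_n$ arrives, it selects a dictionary of at most $R$ past inputs. It is then told $\kappa(u_n,u_n)$ and the kernel values between $u_n$ and the dictionary, and it outputs $\hat d_n$. The selection and the output may also depend in any measurable way on the past data and on internal random numbers. The regret against $f\in\mathcal H$ is

$$
\operatorname{Reg}(f):=\sum_{n=1}^N(d_n-\hat d_n)^2-\sum_{n=1}^N(d_n-f(u_n))^2 .
$$

We consider three models.

- **(S) Stochastic outputs.** Here $d_n=\psi(u_n)+\nu_n$ for a fixed $\psi$ with $\|\psi\|\le1$. The noise $\nu_n$ has mean zero given the past, $u_n$ and $\hat d_n$. The criterion is $E\operatorname{Reg}(\psi)=E\sum_n(\hat d_n-\psi(u_n))^2$.
- **(F) Fixed data.** The sequence is arbitrary but fixed in advance. By conditioning, this includes all random data that are independent of the filter's random numbers. The criterion is $E\sup_{\|f\|\le1}\operatorname{Reg}(f)$.
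- **(A) Adaptive data.** The sample $(u_n,d_n)$ may depend on everything the filter has done so far, including its choice of dictionary. The criterion is that of (F).

Let $K$ be the $N\times N$ Gram matrix of the inputs, and define

$$
\gamma(t):=\log\det(I+K/t)=\log\det\Big(I+t^{-1}\sum_nx_n\otimes x_n\Big),\qquad t>0.
$$

The function $t\gamma(t)$ is nondecreasing.

**Assumption 1.** For constants $c\ge s\ge1$, almost surely $\gamma(t)\le c(N/t)^{1/s}$ for all $t>0$.

For $s=1$ this always holds. For $s>1$ it holds, with a suitable $c$, when the eigenvalues of $K/N$ are $O(j^{-s})$. Up to the value of $c$, it is the capacity condition of [9]. It also holds whenever

$$
x_1,\dots,x_N\ \text{lie in a $k$-dimensional subspace and}\ \|x_n\|^2\le k^{1-s}.\tag{1}
$$

Indeed, concavity then gives $\gamma(t)\le k\log(1+Nk^{-s}/t)$, and $\log(1+z)\le sz^{1/s}$.

We denote by $\mathfrak R_S$, $\mathfrak R_F$ and $\mathfrak R_A$ the minimax values of the three criteria. The infimum is over filters with budget $R$, and the supremum is over kernels and data satisfying Assumption 1. We set $\Gamma:=N^{1/(s+1)}$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $s$ and $c$.

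## 3. The compensated restricted-gradient algorithm

Let $P$ be the orthogonal projector onto the span of a dictionary with Gram matrix $G$ and kernelized input $\boldsymbol\kappa(u)$. The restricted gradient of [1] is a multiple of $Px_n$, whose coefficient vector is $G^{-1}\boldsymbol\kappa(u_n)$. The component $(I-P)x_n$ is discarded. Our algorithm uses a *primary* dictionary for the restricted part and an *auxiliary* dictionary to estimate the sum of the discarded parts.

Fix $0<\mu\le\lambda$. Start with empty dictionaries and $\hat g_0:=0$. At time $n$, perform the following steps.

1. Let $\delta_n$ be the squared distance from $x_n$ to the span of the primary dictionary. If $\delta_n\ge\mu$, add $u_n$ to that dictionary at once. Let $P_n$ project onto the resulting span, and set
$$
Q_n:=I-P_n,\qquad \tilde x_n:=P_nx_n,\qquad \rho_n:=Q_nx_n,\qquad p_n:=\|\rho_n\|^2/\mu\in[0,1).
$$

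2. Compute
$$
\varphi_n:=\arg\min_{\varphi\in\mathcal H}\Big\{\lambda\|\varphi\|^2+\sum_{k<n}\big(h_k+2e_k-\langle\varphi,\tilde x_k\rangle\big)^2\Big\}.\tag{2}
$$
Let $h_n$ be $\varphi_n(u_n)$ clipped to $[-1,1]$, and output
$$
\hat d_n:=h_n+q_n/\lambda,\qquad q_n:=\langle\hat g_{n-1},\rho_n\rangle.\tag{3}
$$

3. Receive $d_n$ and set $e_n:=d_n-h_n$.

4. Draw fresh independent uniform numbers $\omega_n,\omega_n'\in[0,1]$. Set $z_n:=1\{\omega_n<p_n\}$ and $z_n':=1\{\omega_n'<p_n\}$. Add $u_n$ to the primary dictionary if $z_n=1$, and to the auxiliary dictionary if $z_n'=1$. With the convention $0/0=0$, set
$$
\hat g_n:=\hat g_{n-1}+(z_n'/p_n)\,e_n\rho_n .
$$

Thus $\hat g_n$ estimates the discarded gradient $g_n:=\sum_{k\le n}e_k\rho_k$. We call $q_n/\lambda$ the *compensation*. The error $e_n$ excludes the compensation, so $e_n$, $\rho_n$ and $p_n$ are computed without using the numbers $\omega_k'$.

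The function $\varphi_n$ lies in the range of $P_n$, and hence $\varphi_n(u_n)=\langle\varphi_n,\tilde x_n\rangle$. It can be updated by recursive least squares (RLS) in a growing orthonormal basis. Because the primary spans are nested,

$$
q_n=\sum_{j\ \mathrm{auxiliary}}\frac{e_j}{p_j}\Big(\kappa(u_j,u_n)-\boldsymbol\kappa(u_j)^{\mathsf T}G^{-1}\boldsymbol\kappa(u_n)\Big),
$$

where $G$ and $\boldsymbol\kappa$ refer to the current primary dictionary. With $R$ stored inputs, the algorithm needs $O(R^2)$ further numbers and $O(R^2)$ operations per sample, the same order as Natural KLMS.

Several ingredients come from earlier work. The quantity $\delta_n$ is the approximate linear dependence statistic of [3]. Sampling in proportion to it goes back to [16] and was used online in [17]. Counting samples by a determinant follows [18], and inverse-probability weighting of stored gradients appears in [10, 19].

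## 4. Performance analysis

### 4.1. Key idea and basic lemmas

The error of $\hat g_N$ has squared RKHS norm of order $\mu N$. An analysis based on this norm leads to the exponent $s/2$. The filter, however, uses $\hat g_{n-1}$ only through its inner product with $\rho_n$. The sampling rule tends to move any direction that is correlated with many $\rho_n$ into the primary span. As a result, the energy of the sequence $q_n$ is only of order $\mu^2N$. This leads to the exponent $2s/3$.

Let $\mathcal F_n$ be generated by the data up to time $n$ and the random numbers before time $n$. In all three models, $(\omega_n,\omega_n')$ is independent of $\mathcal F_n$. Let $r$ and $r'$ be the final sizes of the primary and auxiliary dictionaries.

**Lemma 1 (Dictionary size).** *We have $Er'\le Er\le3E\gamma(\mu)$ and*

$$
E\sum_n\|\rho_n\|^2\le3\lambda E\gamma(\lambda).\tag{4}
$$

*If $\gamma(\mu)\le R/50$ almost surely, then $\Pr(r+r'>R)\le2\exp(-R/8)$.*

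*Proof:* Let $w_n:=1$ if $u_n$ is admitted in Step 1, and $w_n:=z_n/p_n$ otherwise. Then $E(w_n|\mathcal F_n)\le1$. Put

$$
C_n:=\sum_{k\le n}x_k\otimes x_k,\qquad W_n:=\sum_{k\le n}w_k\,x_k\otimes x_k .
$$

The range of $W_{n-1}$ lies in the primary span before time $n$, so $\langle x_n,(\mu I+W_{n-1})^{-1}x_n\rangle\ge\delta_n/\mu$. At each primary admission, $w_n\delta_n/\mu\ge1$. By the rank-one determinant formula, each such admission at least doubles $\det(I+W_n/\mu)$. Hence

$$
2^r\le D_N,\qquad\text{where}\quad D_n:=\det\big(I+(W_n+C_n)/\mu\big).
$$

With $t_n:=\langle x_n,(\mu I+C_{n-1})^{-1}x_n\rangle$, the same formula gives

$$
E(D_n/D_{n-1}\mid\mathcal F_n)\le1+2t_n\le(1+t_n)^2,\qquad\prod_n(1+t_n)=\exp\gamma(\mu).
$$

Therefore $E[2^r\exp(-2\gamma(\mu))]\le1$. Jensen's inequality yields $Er\le(2/\log2)E\gamma(\mu)\le3E\gamma(\mu)$. Also $Er'=E\sum p_n\le Er$. Inequality (4) follows from $\|\rho_n\|^2=\mu p_n$ and $\mu\gamma(\mu)\le\lambda\gamma(\lambda)$.

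For the tail bound, note that $E[(3/2)^{z_n'}2^{-z_n}|\mathcal F_n]=1-p_n^2/4\le1$, so $E[(3/2)^{r'}2^{-r}]\le1$. Markov's inequality gives

$$
\Pr(r>R/4)\le2^{-R/4}\exp(R/25),\qquad\Pr(r\le R/4,\ r'>3R/4)\le(16/27)^{R/4}.
$$

Each bound is at most $\exp(-R/8)$. $\square$

We state the next lemma for general errors $e_n$, since Section 5 uses other choices.

**Lemma 2 (Discarded components).** *Let the $e_n$ be $\mathcal F_n$-measurable with $\sum e_n^2\le4N$. For fixed $f\in\mathcal H$, put $\zeta_n:=\langle f,\rho_n\rangle$. Then*

$$
E\sum_n\zeta_n^2\le\mu\|f\|^2,\qquad E\sup_{\|v\|\le1}\sum_n\langle v,\rho_n\rangle^2\le\sqrt{2\mu N},\tag{5}
$$

$$
E\sum_nq_n^2\le24\mu^2N.\tag{6}
$$

*Suppose in addition that the data are independent of the random numbers, and that the $e_n$ are functions of the data and the $\omega_k$ only. Then*

$$
E\Big[2\langle f,g_N\rangle-\frac2\lambda\sum_ne_nq_n\Big]\le\lambda\|f\|^2+\frac1\lambda E\sum_ne_n^2\|\rho_n\|^2.\tag{7}
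$$

*Proof:* Let $Q_{N+1}$ correspond to the final primary dictionary. If $z_n=1$, then $\rho_n$ joins the primary span. Thus, for every $v$,

$$
\|Q_{n+1}v\|^2\le\|Q_nv\|^2-z_n\langle v,\rho_n\rangle^2/\|\rho_n\|^2.
$$

If $v$ is square integrable and determined by $\mathcal F_n$ and $\omega_n'$, averaging over $\omega_n$ gives

$$
E\|Q_{n+1}v\|^2\le E\|Q_nv\|^2-\mu^{-1}E\langle v,\rho_n\rangle^2.\tag{8}
$$

Summing (8) with $v=f$ proves the first part of (5). Summing it over $n\ge k$ with $v=\rho_k$ gives $E\sum_{n\ge k}\langle\rho_k,\rho_n\rangle^2\le\mu$. The operator $\sum\rho_n\otimes\rho_n$ therefore has expected squared Hilbert–Schmidt norm at most $2\mu N$. This proves the second part.

For (6), take $v=\hat g_n$. If $p_n>0$, then $\langle\hat g_n,\rho_n\rangle=q_n+z_n'\mu e_n$, and

$$
\begin{aligned}
E(\|Q_n\hat g_n\|^2\mid\mathcal F_n)&=\|Q_n\hat g_{n-1}\|^2+2e_nq_n+\mu e_n^2,\\
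E(\langle\hat g_n,\rho_n\rangle^2\mid\mathcal F_n)&=q_n^2+p_n\mu\,(2e_nq_n+\mu e_n^2).
\end{aligned}
$$

Put $V_n:=\|Q_{n+1}\hat g_n\|^2$. By (8), the expected increment of $V_n$ is at most the expectation of

$$
(1-p_n)(2e_nq_n+\mu e_n^2)-\frac{q_n^2}{\mu}\ \le\ 3\mu e_n^2-\frac{q_n^2}{2\mu}.
$$

This bound also covers $p_n=0$, where $q_n=0$ and $V_n\le V_{n-1}$. Since $V_0=0$ and $V_N\ge0$, summation gives $E\sum q_n^2\le6\mu^2E\sum e_n^2$, and (6) follows.

For (7), condition on the data and on all the $\omega_k$. Then every $e_n$, $\rho_n$ and $p_n$ is fixed, and $\hat g_{n-1}$ has mean $g_{n-1}$. The conditional mean of $2\sum e_nq_n$ is therefore

$$
2\sum_n\langle g_{n-1},e_n\rho_n\rangle=\|g_N\|^2-\sum_ne_n^2\|\rho_n\|^2.
$$

It remains to use $2\langle f,g_N\rangle-\|g_N\|^2/\lambda\le\lambda\|f\|^2$. $\square$

**Lemma 3 (Restricted part).** *Let $\tilde\gamma:=\log\det(I+\lambda^{-1}\sum\tilde x_n\otimes\tilde x_n)$. Then $E\tilde\gamma\le8E\gamma(\lambda)$. On every sample path and for every $f\in\mathcal H$, the algorithm of Section 3 satisfies*

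$$
\sum_n\big[e_n^2-(d_n-f(u_n))^2\big]\le\frac\lambda2\|f\|^2+8\tilde\gamma+2\langle f,g_N\rangle+\sum_n\zeta_n^2.\tag{9}
$$

*Proof:* Since $\tilde x_n\otimes\tilde x_n\preceq2x_n\otimes x_n+2\rho_n\otimes\rho_n$, we have $\tilde\gamma\le2\gamma(\lambda)+(2/\lambda)\sum\|\rho_n\|^2$. The first claim follows from (4).

Put $y_n:=h_n+2e_n$ and

$$
\tau_n:=\Big\langle\tilde x_n,\Big(\lambda I+\sum_{k<n}\tilde x_k\otimes\tilde x_k\Big)^{-1}\tilde x_n\Big\rangle .
$$

By the standard RLS identity [8], adding the $n$-th term to (2) increases its minimum by $(y_n-\varphi_n(u_n))^2/(1+\tau_n)$.

We claim that $|y_n-\varphi_n(u_n)|\ge2|e_n|$. Equality holds if there is no clipping. If $\varphi_n(u_n)>1$, then $e_n\le0$ and $y_n\le h_n<\varphi_n(u_n)$, which gives the claim. The remaining case is symmetric.

With $\Delta_n:=\langle f,\tilde x_n\rangle-h_n$, comparison of the final minimum with the value at $f$ gives

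$$
\sum_n\frac{4e_n^2}{1+\tau_n}\le\lambda\|f\|^2+\sum_n(2e_n-\Delta_n)^2.
$$

Now $|e_n|\le2$ and $\sum\tau_n/(1+\tau_n)\le\sum\log(1+\tau_n)=\tilde\gamma$. Hence

$$
\sum_n\big(2e_n\Delta_n-\tfrac12\Delta_n^2\big)\le\tfrac\lambda2\|f\|^2+8\tilde\gamma.
$$

The $n$-th term on the left of (9) equals $2e_n(\Delta_n+\zeta_n)-(\Delta_n+\zeta_n)^2$. The inequality $(\Delta_n+\zeta_n)^2\ge\frac12\Delta_n^2-\zeta_n^2$ completes the proof. $\square$

### 4.2. Regret analysis

The following bounds do not require Assumption 1.

**Theorem 1 (Regret of the algorithm).** *Let $0<\mu\le\lambda$. The algorithm stores at most $6E\gamma(\mu)$ inputs in expectation and has the following guarantees.*

*(a) In model (F), for every $f\in\mathcal H$,*

$$
E\operatorname{Reg}(f)\le3\lambda\|f\|^2+76\gamma(\lambda)+24N(\mu/\lambda)^2.
$$

*(b) In model (A),*

$$
E\sup_{\|f\|\le1}\operatorname{Reg}(f)\le3\lambda+64E\gamma(\lambda)+34N\mu/\lambda.
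$$

*(c) In model (S), with the compensation omitted from (3),*

$$
E\operatorname{Reg}(\psi)\le7\lambda+128E\gamma(\lambda).
$$

*Proof:* By (3),

$$
(d_n-\hat d_n)^2=e_n^2-2e_nq_n/\lambda+q_n^2/\lambda^2.\tag{10}
$$

(a) Combine (9) and (10), and apply (5)–(7). By (4), the last term of (7) is at most $12\gamma(\lambda)$. The result is

$$
E\operatorname{Reg}(f)\le(\tfrac\lambda2+\lambda+\mu)\|f\|^2+(64+12)\gamma(\lambda)+24N\mu^2/\lambda^2 .
$$

(b) Given $\mathcal F_n$, the increment $\hat g_n-\hat g_{n-1}$ has mean $e_n\rho_n$ and second moment at most $4\mu$. Expanding the squares gives

$$
E\|\hat g_N-g_N\|^2\le4\mu N,\qquad2E\sum_ne_nq_n\ge E\|\hat g_N\|^2-4\mu N.
$$

For $\|f\|\le1$, we have $2\langle f,g_N\rangle\le\lambda+\|\hat g_N\|^2/\lambda+2\|\hat g_N-g_N\|$. Together with (5), (6), (9) and (10), this bounds the criterion by

$$
\tfrac32\lambda+64E\gamma(\lambda)+(4+\sqrt2)\sqrt{\mu N}+4N\mu/\lambda+24N\mu^2/\lambda^2.
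$$

Now use $6\sqrt{\mu N}\le\frac32\lambda+6N\mu/\lambda$ and $\mu\le\lambda$.

(c) Let $\mathcal E:=E\sum(\psi(u_n)-h_n)^2$ and take $f=\psi$. Since the noise has conditional mean zero,

$$
2E\langle\psi,g_N\rangle=2E\sum_n(\psi(u_n)-h_n)\zeta_n\le\tfrac12\mathcal E+2E\sum_n\zeta_n^2.
$$

By (5) and (9), $\mathcal E\le\frac\lambda2+64E\gamma(\lambda)+\frac12\mathcal E+3\mu$. Rearranging proves the claim. $\square$

The corresponding bound in [9] for a subspace chosen in advance contains the term $N\mu/\lambda+N\mu^2/\lambda^2$. Part (a) shows that the compensation removes the first-order term. We next show that the rate given by the remaining term is optimal.

### 4.3. Lower bound for fixed data

We hide the output in one weak coordinate of the input, of amplitude $b$. A unit-norm function reads this coordinate and gains order $b$ per sample. A kernel value multiplies two such coordinates, so it carries a signal of amplitude $b^2$. The other coordinates mask that signal, and a dictionary filter gains only in proportion to $b^4$.

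**Theorem 2 (Lower bound).** *For each $s\ge1$ there is a constant $C_s$ with the following property. Let $m:=\lceil C_sR\log(3N)\rceil$. For the linear kernel on the unit ball of $\mathbb R^{m+1}$, there are i.i.d. data satisfying Assumption 1 and a function $f$ with $\|f\|\le1$ such that every filter with budget $R$ has*

$$
E\operatorname{Reg}(f)\gtrsim NR^{-2s/3}(\log3N)^{-(2s-1)/3}.
$$

*For $s=1$, the same holds for the Gaussian kernel on $\mathbb R^{m+1}$ with any width $\sigma$.*

*Proof:* Take $C_s\ge256$. Let $\xi_n$ be uniform on the unit sphere of $\mathbb R^m$, and let $d_n$ be an independent uniform sign. Set

$$
u_n:=a\,(\xi_n,\,b\,d_n),\qquad a^2:=\tfrac12(m+1)^{1-s},\qquad b^3:=\frac a{16mR}.
$$

All inputs have the same norm, and (1) holds with $k=m+1$. The last coordinate is a unit-norm function $f$ with $f(u_n)=ab\,d_n$. Its loss per sample is $(1-ab)^2\le1-ab$.

*Step 1: all dictionaries are well conditioned.* Write $\xi_j=Z_j/\|Z_j\|$ with standard Gaussian vectors $Z_j$. We use two standard bounds [20]. The least singular value of an $m\times k$ standard Gaussian matrix falls below $\sqrt m-\sqrt k-t$ with probability at most $\exp(-t^2/2)$. Also, $\Pr(\|Z_j\|>\sqrt m+t)\le\exp(-t^2/2)$.

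Take $t=\sqrt m/8$ and note that $R\le m/64$. There are at most $N^R$ nonempty index sets of size at most $R$. By a union bound, outside an event of probability at most

$$
2N^R\exp(-m/128)\le\exp(-m/256),
$$

every family of at most $R$ vectors among $\xi_1,\dots,\xi_{n-1}$ has least singular value at least $(3/4)/(9/8)>1/2$. This event depends only on the past. In Steps 2 and 3 we condition on a past outside it, and on the filter's random numbers.

*Step 2: reduction to a location model.* Let the dictionary have $k$ elements, $1\le k\le R$. (An empty dictionary gives no information about $d_n$.) Let $\Xi$ be the $k\times m$ matrix whose rows are their vectors $\xi_j$, and let $\mathbf d$ be the vector of their outputs. The filter observes $a^2(\Xi\xi_n+b^2d_n\mathbf d)$. This is equivalent to observing

$$
\mathbf y:=\mathbf z+d_n\mathbf v,\qquad\mathbf z:=(\Xi\Xi^{\mathsf T})^{-1/2}\Xi\xi_n,\qquad\mathbf v:=b^2(\Xi\Xi^{\mathsf T})^{-1/2}\mathbf d.
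$$

By Step 1, $\|\mathbf v\|^2\le4Rb^4$. The vector $\mathbf z$ consists of $k$ orthonormal coordinates of $\xi_n$. It is independent of $d_n$ and has density

$$
\pi(\mathbf z)\propto(1-\|\mathbf z\|^2)_+^{\ell},\qquad\ell:=(m-k-2)/2\ge4.
$$

The variable $B:=\|\mathbf z\|^2$ has the law $\mathrm{Beta}(k/2,\ell+1)$. The Fisher information of $\pi$ in any unit direction is therefore

$$
\mathcal I=\frac{4\ell^2}k\,E\frac B{(1-B)^2}=\frac{4\ell^2}k\cdot\frac{(k/2)(k/2+\ell)}{\ell(\ell-1)}=\frac{\ell(m-2)}{\ell-1}\le2m.
$$

*Step 3: the gain of any predictor.* Let $\pi_\pm:=\pi(\cdot\mp\mathbf v)$. Every predictor based on $\mathbf y$ has expected loss at least $1-E[E(d_n|\mathbf y)^2]$, and

$$
\begin{aligned}
E\big[E(d_n|\mathbf y)^2\big]&=\int\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}\le\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2\\
&\le\int\langle2\mathbf v,\nabla\sqrt\pi\rangle^2=\mathcal I\|\mathbf v\|^2\le8mRb^4=\frac{ab}2.
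\end{aligned}
$$

The second inequality follows by integrating $\nabla\sqrt\pi$ along the shift $2\mathbf v$ and applying the Cauchy–Schwarz inequality.

Removing the conditioning, the expected regret per sample is at least $ab/2-\exp(-m/256)$. Here

$$
ab=\Big(\frac{a^4}{16mR}\Big)^{1/3}\asymp m^{-(2s-1)/3}R^{-1/3}\ge m^{-2s/3}.
$$

For $C_s$ large enough, $\exp(-m/256)\le ab/4$. This proves the bound for the linear kernel.

For the Gaussian kernel $\exp(-\|u-u'\|^2/2\sigma^2)$, put $a:=1/3$, define $b$ as before, and let $u_n:=\sigma(\xi_n,b\,d_n)$. The inputs have equal norms, so kernel values carry the same information as inner products. Steps 1–3 are therefore unchanged. The function

$$
u\mapsto(u^{(m+1)}/\sigma)\exp(-\|u\|^2/2\sigma^2)
$$

is $\sigma$ times a partial derivative of $\kappa(\cdot,u')$ at $u'=0$, and it has norm one. Its value at $u_n$ is $b\,d_n\exp(-(1+b^2)/2)$. A multiple of it with norm at most one thus takes the value $ab\,d_n$. $\square$

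### 4.4. Minimax regret

**Theorem 3 (Minimax regret under a budget).** *For all $N,R\ge1$,*

$$
\Gamma+\frac{NR^{-2s/3}}{(\log3N)^{(2s-1)/3}}\ \lesssim\ \mathfrak R_F\ \lesssim\ \Gamma+NR^{-2s/3},
$$

$$
\mathfrak R_S\asymp\Gamma+NR^{-s},\qquad\mathfrak R_A\asymp\Gamma+NR^{-s/2}.
$$

*For deterministic filters, the lower bound on $\mathfrak R_A$ already holds in model (F).*

*Proof: Upper bounds.* If $R<50c$, output zero, which has regret at most $N$. Otherwise set $\mu:=N(50c/R)^s\le N$, so that $\gamma(\mu)\le R/50$. Run the algorithm until it would store more than $R$ inputs, and output zero from then on.

Compare this filter with the uncapped algorithm on the same realized data and random numbers. Their losses agree until the cap is exceeded. Afterwards the capped filter loses at most one per sample. By Lemma 1, the cap adds at most $2N\exp(-R/8)\lesssim NR^{-s}$ to the expected regret.

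Now apply Theorem 1 with

$$
\lambda=\max\{\Gamma,(N\mu^2)^{1/3}\},\qquad\lambda=\max\{\Gamma,(N\mu)^{1/2}\},\qquad\lambda=\max\{\Gamma,\mu\}
$$

in models (F), (A) and (S), respectively. In each case $\lambda\ge\mu$ and $\gamma(\lambda)\le c\Gamma$, and the bound of Theorem 1 is $O(\lambda)$.

*Lower bounds.* Theorem 2 supplies the second term for (F). The other terms come from orthogonal inputs, as in [14, 15]. Take the linear kernel and $k$ orthogonal inputs of squared norm $k^{1-s}$, so that (1) holds. Put $\epsilon:=k^{-s/2}$. Every assignment of the values $\pm\epsilon$ to these inputs is realized by a unit-norm function.

For the term $\Gamma$, take $k=\lceil\Gamma\rceil$ and i.i.d. uniform inputs. Let $\psi$ take the values $\pm\epsilon/4$ with independent uniform signs, and let $d_n\in\{-1,1\}$ have mean $\psi(u_n)$. Flipping one sign changes the law of the past by at most $3N\epsilon^2/(16k)\le3/16$ in Kullback–Leibler divergence. By Pinsker's inequality, any filter mistakes the sign of $\psi(u_n)$ with probability at least $1/4$, even if it is given $u_n$. The regret is thus at least $N\epsilon^2/64\gtrsim\Gamma$ in all three models.

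For (S), take $k=4R$, i.i.d. uniform inputs and no noise. Let $\psi$ equal $\epsilon$ on half of the inputs and $-\epsilon$ on the rest. At least $R$ inputs of each sign lie outside the dictionary. They all produce the same kernel values, and hence the same output $y$. The expected loss per sample is at least

$$
\tfrac14\big[(\epsilon-y)^2+(\epsilon+y)^2\big]\ge\epsilon^2/2 .
$$

For (A), take $k=2R+2$. Assign the output $1$ to half of the inputs and $-1$ to the rest. At each time, draw a fresh uniform sign and present an input outside the dictionary that has this output. The kernel values do not depend on the sign, so the expected loss of the filter is at least one. A unit-norm function has loss $(1-\epsilon)^2\le1-\epsilon$. The regret is therefore at least $N\epsilon$. If the filter is deterministic, these data are a function of the drawn signs alone, so some fixed sequence is equally bad. $\square$

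Since $N/\Gamma=\Gamma^s$, a dictionary of size $O(\Gamma^{3/2})$ gives regret $O(\Gamma)$ on arbitrary fixed data, and $\Omega(\Gamma^{3/2}/\log 3N)$ elements are necessary. This improves both dictionary sizes of [9] without advance knowledge of the inputs. It also shows that, in the worst case, no dictionary of size nearly linear in the effective dimension gives the optimal regret.

## 5. Consequences for Natural KLMS

For i.i.d. data, let $J(\varphi):=E(d-\varphi(u))^2$ and $J^*:=\inf_{\|f\|\le1}J(f)$. The quantity $J_{\min}$ of [1] is the minimum of $J$ over the dictionary subspace. Let $J_R$ be its infimum over all dictionaries of at most $R$ points of $\mathcal U$.

**Theorem 4 (Minimum MSE of the best dictionary).** *Over all kernels and distributions whose samples satisfy Assumption 1 for every $N$,*

$$
\sup\,(J_R-J^*)\asymp R^{-2s/3}.
$$

*Proof:* For the upper bound we may assume $R\ge50c$, since $J_R\le1$. Fix $f$ with $\|f\|\le1$. Put $\alpha:=(50c/R)^s$, $\mu:=N\alpha$ and $\lambda:=N\alpha^{2/3}$, with $N$ so large that $\mu>1$. No input is then admitted in Step 1.

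Run Steps 1 and 4 on an i.i.d. sample with $e_n:=d_n-f(u_n)$. The function

$$
\phi_n:=P_nf+Q_n\hat g_{n-1}/\lambda
$$

depends only on the past and lies in the span of the stored inputs. Its error at time $n$ is $e_n+\zeta_n-q_n/\lambda$. By (5)–(7),

$$
\begin{aligned}
\sum_nE[J(\phi_n)-J(f)]&\le E\Big[2\langle f,g_N\rangle-\frac2\lambda\sum_ne_nq_n+2\sum_n\zeta_n^2+\frac2{\lambda^2}\sum_nq_n^2\Big]\\
&\le3\lambda+4N/\lambda+48N\mu^2/\lambda^2.
\end{aligned}
$$

Lemma 1 gives $EJ(\phi_n)\ge J_R-2\exp(-R/8)$. Dividing by $N$ and letting $N\to\infty$, we obtain

$$
J_R-J(f)\le51\alpha^{2/3}+2\exp(-R/8).
$$

For the lower bound, put $k:=2R$, $\beta:=k^{-s}$ and $\epsilon:=(\beta^2/16)^{1/3}$, so that $\epsilon^2\le\beta/2$. Let $u$ be uniform on $\mathcal U=\{1,\dots,k\}$, let $d\equiv1$, and define

$$
\kappa(i,j):=\beta\,(k\,1\{i=j\}-1)+\epsilon^2.
$$

This matrix has the eigenvalues $\beta k$ and $k\epsilon^2$, and it satisfies (1). The constant function $\epsilon=(k\epsilon)^{-1}\sum_i\kappa(\cdot,i)$ has norm one, so $J^*\le1-\epsilon$.

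Let $\varphi$ be an expansion on at most $R$ points whose coefficients sum to $S$. Then $E\varphi(u)=\epsilon^2S$. On at least half of $\mathcal U$, we have $\varphi=(\epsilon^2-\beta)S$. Hence

$$
J(\varphi)\ge1-2\epsilon^2S+\beta^2S^2/8\ge1-8\epsilon^4/\beta^2=1-\epsilon/2.
$$

Thus $J_R-J^*\ge\epsilon/2\gtrsim R^{-2s/3}$. $\square$

Call a filter an *expansion filter* if it outputs $\phi_n(u_n)$, where $\phi_n$ is a combination of at most $R$ kernel functions chosen before $u_n$ arrives. KNLMS [4] and Natural KLMS are of this type. For this class and general bounded kernels, the logarithmic gap disappears, and Natural KLMS with compensation is optimal.

**Theorem 5 (Compensated Natural KLMS).** *For $R\le N$, the minimax regret of expansion filters in model (F), over all kernels with $\kappa(u,u)\le1$, is $\Theta(\sqrt N+NR^{-2/3})$. It is attained by replacing (2) and the clipping with the Natural KLMS recursion*

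$$
\varphi_1:=0,\qquad h_n:=\varphi_n(u_n),\qquad\varphi_{n+1}:=\varphi_n+\lambda^{-1}e_n\tilde x_n.
$$

*Proof:* The lower bound follows from the example in Theorem 4 and the term $\Gamma$ in Theorem 3, both with $s=1$.

For the upper bound we may assume $R\ge50$. Take $\mu:=50N/R>1$ and $\lambda:=\max\{\sqrt N,(N\mu^2)^{1/3}\}$. No input is admitted in Step 1, so the output is the value of the expansion $\varphi_n+Q_n\hat g_{n-1}/\lambda$. Let $\Delta_n:=\langle f-\varphi_n,\tilde x_n\rangle$. Expanding $\|\varphi_{n+1}-f\|^2$ and summing gives

$$
2\sum_ne_n\Delta_n\le\lambda\|f\|^2+\lambda^{-1}\sum_ne_n^2.\tag{11}
$$

For $f=0$ we have $\Delta_n=e_n-d_n$. Since $\lambda\ge1$, (11) then gives $\sum e_n^2\le2\sum e_nd_n$, and hence $\sum e_n^2\le4N$. Lemma 2 therefore applies.

For general $f$, we have $e_n^2-(d_n-f(u_n))^2\le2e_n(\Delta_n+\zeta_n)$. Combining this with (6), (7), (10) and (11) yields

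$$
E\operatorname{Reg}(f)\le2\lambda\|f\|^2+8N/\lambda+24N\mu^2/\lambda^2.
$$

The budget is enforced as in the proof of Theorem 3. $\square$

We add two remarks. First, an expansion filter can improve on $R^{-1/2}$ only by using functions of large norm. Suppose that $\|\phi_n\|\le U$ for all $n$. Take $d\equiv1$ and i.i.d. inputs uniform on $k=\lceil16U^2R\rceil$ orthonormal vectors. Then $E\phi_n(u_n)\le U\sqrt R/k\le\frac14k^{-1/2}$, while a unit-norm function has loss at most $1-k^{-1/2}$. The regret is thus at least $\frac12Nk^{-1/2}$.

Second, Theorem 2 separates dictionaries from random features [21, 22]. For the Gaussian kernel, $\kappa(u,u')=E[\chi(u)\chi(u')]$ with a random cosine $\chi$ satisfying $\chi^2\le2$. Each $f$ in the unit ball equals $E[\theta\chi]$ for a random coefficient with $E\theta^2\le1$. The average of $R$ independent copies of $\theta\chi$ is unbiased for $f$, with pointwise variance at most $2/R$. Applying (11) with $\lambda=\sqrt N$ to LMS on the features $(2R)^{-1/2}\chi_i$ gives expected regret at most $6\sqrt N+2N/R$ in model (F). Hence $\sqrt N$ random features suffice for regret $O(\sqrt N)$. In sufficiently high dimension, every dictionary filter needs $\Omega(N^{3/4}/\sqrt{\log 3N})$ elements for the same regret.

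## 6. Conclusion

We determined the cost of restricting a kernel adaptive filter to a dictionary of $R$ inputs. On arbitrary data the cost per sample is $R^{-2s/3}$, so the optimal regret requires a dictionary whose size is about the $3/2$ power of the effective dimension. A restricted-gradient filter attains this bound once it is compensated for the discarded component.

The results concern expected regret under a hard budget. The lower bounds are worst-case statements over kernels with a given eigenvalue decay, and a particular kernel in low dimension may need fewer elements. For filters that use the kernel values nonlinearly, the logarithmic factor in Theorem 3 remains undetermined.
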